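# Efficiency of two-step designs for dose finding studies with an active control

Claude

*Autonomous unpublished manuscript*

## Abstract

Dette, Kettelhake and Bretz (2015) showed that an optimal design for a dose finding study with an active control can be found in two steps: first optimize the design for the new drug, then choose the size of the control group. Their result requires either the $A$-criterion or parameters of interest that do not link drug and control, and they showed that it can fail otherwise. This paper removes both restrictions and determines the exact price. For every linear system of parameters and every Kiefer criterion $\phi_p$ with $p\le 0$, the two-step design has efficiency at least $c_p\ge 1/2$, where $c_p$ is explicit, model free and best possible. In particular, $c_0=e^{-1/e}$ for the $D$-criterion and $c_{-\infty}=1/2$ for the $E$-criterion. No choice of doses that ignores the control has a better guarantee, and for $0<p<1$ the two-step design has no positive guarantee. We also characterize the parameter systems for which it is always optimal.

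## 1 Introduction

A central purpose of an active control in a dose finding study is to compare the new compound with a marketed treatment. The quantities of interest therefore usually involve parameters of both treatments. Examples are the differences between the control and several doses of the new drug.

Optimal designs for such studies were first derived by Dette et al. (2014), who considered normal responses and the estimation of a target dose. Dette et al. (2015) treated exponential families and Kiefer's $\phi_p$-criteria for a linear system $K^T\theta$. Their main result reduces the design problem to the problem without a control, provided that $K$ is block diagonal or $p=-1$ [see Theorems 2.1 and 2.2 in the arXiv version, whose numbering is used here]. A block diagonal $K$ excludes all comparisons with the control. For a system of two such comparisons, their Remark 2.1 shows that the reduction fails for the $D$-criterion.

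Later work extended the models. Schorning et al. (2017) considered efficacy and toxicity jointly and showed that admissibility carries over from the study without a control. Feller et al. (2017) studied dose response curves with common parameters. A covariance structure similar to ours occurs in random coefficient regression, where optimal designs for linear criteria are unaffected by the random effects [see Entholzner et al. (2005)]. We are not aware of any result that says how much the reduction can lose when it is not exact.

The present paper answers this question for all $K$ and all $p$. In Section 2 we state the sharp efficiency bound and give a necessary and sufficient condition for exactness. Section 3 refines the bound for the $D$-criterion, where the sharp constant is found for each individual matrix $K$. The proofs are in the Appendix. Their main ingredient is a trace inequality for three non-commuting matrices, which we derive with the tracial joint spectral measures of Heinävaara (2025). Throughout we consider locally optimal approximate designs [see Chernoff (1953), Kiefer (1974)].

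## 2 Two-step designs for active-controlled dose finding studies

The response to dose $d\in\mathcal D$ of the new drug has a distribution from an exponential family with parameter $\theta_1\in\mathbb R^{s_1}$ and Fisher information $I_1(d)$. The response to the control has parameter $\theta_2\in\mathbb R^{s_2}$ and Fisher information $I_2$. All observations are independent, and we suppress the dependence on $\theta=(\theta_1^T,\theta_2^T)^T$.

A design is a pair $\xi=(\tilde\xi,\omega)$. Here $\omega\in(0,1)$ is the proportion of patients in the control group, and $\tilde\xi$ is a probability measure with finite support on $\mathcal D$. Its information matrix is
$$M(\xi)=\operatorname{diag}\big((1-\omega)M_1(\tilde\xi),\ \omega I_2\big),\qquad M_1(\tilde\xi)=\int I_1(d)\,\tilde\xi(\mathrm dd).$$

We wish to estimate $K^T\theta=K_1^T\theta_1+K_2^T\theta_2$, where $K$ has full column rank $t$. The matrices $K_i\in\mathbb R^{s_i\times t}$ are otherwise arbitrary, with ranks $t_i\ge1$. The spaces $\mathcal R_i=\operatorname{Range}(K_i^T)$ then span $\mathbb R^t$. We assume $\operatorname{Range}(K_2)\subset\operatorname{Range}(I_2)$ and consider only designs with $\operatorname{Range}(K_1)\subset\operatorname{Range}(M_1(\tilde\xi))$. The asymptotic covariance matrix of the estimator is
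$$\Sigma(\xi)=\frac{V_1(\tilde\xi)}{1-\omega}+\frac{V_2}{\omega},\qquad V_1(\tilde\xi)=K_1^TM_1^-(\tilde\xi)K_1,\quad V_2=K_2^TI_2^-K_2. \tag{2.1}$$
The matrices $V_1(\tilde\xi)$ and $V_2$ have ranges $\mathcal R_1$ and $\mathcal R_2$.

For $p\in[-\infty,1)$ put $q=-p$. Kiefer's criterion is
$$\phi_p(\xi)=\Big(\frac1t\operatorname{tr}\Sigma(\xi)^{q}\Big)^{-1/q},$$
with $\phi_0=(\det\Sigma)^{-1/t}$ and $\phi_{-\infty}=1/\lambda_{\max}(\Sigma)$. It is a concave function of $M(\xi)$ [see Pukelsheim (2006)]. The efficiency of $\xi$ is $\operatorname{eff}_p(\xi)=\phi_p(\xi)/\sup_{\xi'}\phi_p(\xi')$. The criterion $\tilde\phi_p(\tilde\xi)$ for the study without a control is defined in the same way from the $t_1$ positive eigenvalues of $V_1(\tilde\xi)$.

We call $\xi_p^*=(\tilde\xi^*_p,\omega^*)$ a *two-step design* if $\tilde\xi_p^*$ maximizes $\tilde\phi_p$ and $\omega^*$ maximizes $\phi_p(\tilde\xi_p^*,\cdot)$. We assume that $\tilde\xi_p^*$ exists. For $p>-\infty$ the second step amounts to solving
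$$\operatorname{tr}\Big[\Sigma(\tilde\xi_p^*,\omega)^{q-1}\Big(\frac{V_1(\tilde\xi_p^*)}{(1-\omega)^2}-\frac{V_2}{\omega^2}\Big)\Big]=0. \tag{2.2}$$
If $K$ is block diagonal or $p=-1$, this is the design of Dette et al. (2015).

We now define the efficiency constants. For $q\in(0,\infty)$, $q\ne1$, let $r$ be the solution of
$$r^q(q+1-qr)=\Big(\frac{\sigma}{\sigma+1-1/q}\Big)^{q-1},\qquad \sigma=\sigma(r)=(q^2r^{q+1})^{1/(q-1)}, \tag{2.3}$$
with $0<r<1$ if $q<1$, and $1<r<1+1/q$ if $q>1$. On these intervals the left side runs strictly monotonically through $(0,1)$. The right side takes values in $(0,1)$ and is monotone in the opposite direction. Hence $r$ exists, is unique, and depends continuously on $q$. Define
$$c_p=r\,(q+1-qr)^{1/q},\qquad c_0=e^{-1/e},\qquad c_{-1}=1,\qquad c_{-\infty}=\tfrac12 .$$
For example, $c_{-1/2}=121/125$ and $c_{-2}^2=(11-\sqrt{13})/8$. Table 1 lists further values.

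| $p$ | $0$ | $-1/2$ | $-1$ | $-2$ | $-3$ | $-5$ | $-10$ | $-\infty$ |
|---|---|---|---|---|---|---|---|---|
| $c_p$ | 0.692 | 0.968 | 1 | 0.961 | 0.906 | 0.818 | 0.702 | 0.5 |

*Table 1: The constants $c_p$, rounded down.*

**Theorem 2.1.** *Let $p\in[-\infty,0]$. For every model, every matrix $K$ and every design $(\tilde\xi,\omega)$,*
$$\phi_p(\tilde\xi_p^*,\omega)\ \ge\ c_p\,\phi_p(\tilde\xi,\omega).$$
*In particular, every two-step design satisfies $\operatorname{eff}_p(\xi_p^*)\ge c_p$.*

The first assertion also covers trials in which the size of the control group is prescribed. The next result shows that Theorem 2.1 cannot be improved, either in the constant or by a different choice of $\tilde\xi$ that ignores the control.

**Theorem 2.2.**

(a) *Consider straight line dose response models with normal responses. Let the parameters of interest be a multiple of the mean at the lowest dose and a multiple of the difference between the means at the highest dose and under the control. The infimum of $\operatorname{eff}_p(\xi_p^*)$ over these problems is $c_p$ if $p\in[-\infty,0)$, and it is attained if $p>-\infty$. If $p\in(0,1)$, the infimum is $0$.*

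(b) *Let $p\in[-\infty,0]$ and $\varepsilon>0$. There are a model for the new drug and a matrix $K_1$ with the following property. For every $\tilde\xi$ there are a model for the control and a matrix $K_2$ such that $\operatorname{eff}_p(\tilde\xi,\omega)\le c_p+\varepsilon$ for all $\omega$.*

The third result identifies all cases in which nothing is lost. It contains Theorems 2.1 and 2.2 of Dette et al. (2015) and supplies a converse.

**Theorem 2.3.** *Fix $K$ and $p\in[-\infty,1)$. Two-step designs are $\phi_p$-optimal in all models if and only if at least one of the following conditions holds:*

(i) $p=-1$; (ii) $t_1=1$; (iii) $K_1K_2^T=0$; (iv) $p=0$ *and* $t_1+t_2=t$.

Theorem 2.1 rests on the following inequality, which may be of independent interest.

**Lemma 2.1.** *Let $q\in(0,\infty)$, $q\neq1$, and put $c=c_{-q}$, $\lambda=qr^{q+1}$. For positive definite matrices $A,G$ and a nonnegative definite matrix $B$,*
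$$\Psi:=\operatorname{tr}(G+B)^q-c^q\operatorname{tr}(A+B)^q+\lambda\big(\operatorname{tr}A^{q+1}G^{-1}-\operatorname{tr}A^q\big)\ \ge\ 0. \tag{2.4}$$

**Remark 2.1.** We have $c_p\ge1/2$ for all $p\le0$. For $q>1$, the triangle inequality for the Schatten norm gives the efficiency bound $1/2$, exactly as in the proof for $p=-\infty$ below. Theorem 2.2(a) then yields $c_p\ge1/2$. For $0<q<1$ we have $c_p\ge r$ and $q\sigma=(qr)^{-(1+q)/(1-q)}\ge 1/(qr)$. Hence (2.3) gives $c_p\ge(1-qr)^{(1-q)/q}\ge e^{-r}$, and $\max(r,e^{-r})>1/2$.

## 3 $D$-optimal designs for comparisons with the control

For the $D$-criterion the worst case can be determined for each $K$ separately. Let
$$m=\dim(\mathcal R_1\cap\mathcal R_2)=t_1+t_2-t,\qquad c_0(K)=\min_{j=0,\dots,m}\Big(1-\frac j{t_1}\Big)^{(t_1-j)/t},$$
where $0^0=1$. Since $x^x\ge e^{-1/e}$, we have $c_0(K)\ge e^{-1/e}$.

**Theorem 3.1.** *Every design $(\tilde\xi,\omega)$ satisfies $\phi_0(\tilde\xi_0^*,\omega)\ge c_0(K)\,\phi_0(\tilde\xi,\omega)$. For each $K$, the infimum of $\operatorname{eff}_0(\xi_0^*)$ over all models equals $c_0(K)$.*

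**Example 3.1.** Suppose that the control enters only through its mean, so that $t_2=1$, and that $K_1$ is square and nonsingular. Then $\tilde\xi_0^*$ is the ordinary $D$-optimal design for the new drug. With $h=\operatorname{tr}V_1^{-1}(\tilde\xi_0^*)V_2$, equation (2.2) becomes
$$t\,\omega\,\big(\omega+h(1-\omega)\big)=h(1-\omega),$$
and Theorem 3.1 gives
$$\operatorname{eff}_0(\xi_0^*)\ge(1-1/t)^{1-1/t}.$$
For two comparisons in the Michaelis–Menten model the efficiency is at least $1/\sqrt2$. This covers the counterexample of Dette et al. (2015), for all parameter values. For three comparisons in the EMAX model it is at least $(2/3)^{2/3}>0.763$. In both models the ordinary $D$-optimal doses can thus be used for comparisons with the control, with a known bound on the loss.

## 4 Conclusions

The two-step construction is exactly optimal only in the four cases of Theorem 2.3, but it has a guaranteed efficiency for every $K$ and every $p\le0$. The guarantee is best possible among all methods that choose the doses without reference to the control. The constants describe the worst case over all models, and the efficiency in a particular trial may be higher. The proofs use only the decomposition (2.1) and the concavity of the information matrix, so the bounds also hold for multivariate outcomes.

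## References

Araki, H. (1990). On an inequality of Lieb and Thirring. *Lett. Math. Phys.* 19, 167–170.

Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.* 24, 586–602.

Dette, H., Kettelhake, K. and Bretz, F. (2015). Designing dose-finding studies with an active control for exponential families. *Biometrika* 102, 937–950. arXiv:1410.8688.

Dette, H., Kiss, C., Benda, N. and Bretz, F. (2014). Optimal designs for dose finding studies with an active control. *J. R. Stat. Soc. B* 76, 265–295.

Entholzner, M., Benda, N., Schmelter, T. and Schwabe, R. (2005). A note on designs for estimating population parameters. *Biometrical Letters* 42, 25–41.

Feller, C., Schorning, K., Dette, H., Bermann, G. and Bornkamp, B. (2017). Optimal designs for dose response curves with common parameters. *Ann. Statist.* 45, 2102–2132.

Frenkel, P. E. (2023). Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 1102.

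Furuta, T. (1987). $A\ge B\ge0$ assures $(B^rA^pB^r)^{1/q}\ge B^{(p+2r)/q}$ for $r\ge0$, $p\ge0$, $q\ge1$ with $(1+2r)q\ge p+2r$. *Proc. Amer. Math. Soc.* 101, 85–88.

Heinävaara, O. (2025). Tracial joint spectral measures. *Invent. Math.* 239, 505–526. arXiv:2310.03227.

Hiai, F. (2018). Log-majorization related to Rényi divergences. arXiv:1808.03866.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* 2, 849–879.

Pukelsheim, F. (2006). *Optimal Design of Experiments.* SIAM, Philadelphia.

Schmitt, L. (2026). Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547.

Schorning, K., Dette, H., Kettelhake, K., Wong, W. K. and Bretz, F. (2017). Optimal designs for active controlled dose-finding trials with efficacy-toxicity outcomes. *Biometrika* 104, 1003–1010.

## 5 Appendix: proofs

We write $\|\cdot\|_s$ for the Schatten norm. The symbol $x_+^s$ means $x^s$ if $x>0$ and $0$ otherwise. Three published results are used. In each of them $X$ and $Y$ are positive definite.

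**(H)** For $s>0$ there is a finite positive measure $\mu=\mu^s_{X,Y}$ on $[\lambda_{\min}(X^{-1}Y),\lambda_{\max}(X^{-1}Y)]$ such that
$$\operatorname{tr}(xX+yY)_+^s=\int(x+yu)_+^s\,\mu(\mathrm du)\qquad\text{for all }x,y\in\mathbb R .$$

Indeed, Theorem 1.4 of Heinävaara (2025, arXiv numbering) provides a positive measure $\mu_0$ on $\mathbb R^2$ with $\operatorname{tr}(xX+yY)_+^s=s(s+1)\int(xa+yb)_+^s\,\mathrm d\mu_0(a,b)$. Taking $(x,y)$ with $xX+yY\le0$ shows that, apart from the origin, $\mu_0$ is concentrated where $a>0$ and $b/a$ lies in the stated interval. We let $\mu$ be the image of $s(s+1)a^s\,\mathrm d\mu_0$ under $u=b/a$. Differentiation in $x$ and $y$ gives
$$\operatorname{tr}X^{s-k}Y^k=\int u^k\,\mathrm d\mu\qquad\text{for }k=0,\ 1,\ s-1,\ s. \tag{5.1}$$

**(F)** If $Y\ge X$, $k,n\ge0$, $l\ge1$ and $(1+k)l\ge k+n$, then $(X^{k/2}Y^nX^{k/2})^{1/l}\ge X^{(k+n)/l}$ [Furuta (1987)].

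**(ALT)** $\|XY\|_s^s\le\operatorname{tr}X^sY^s$ for $s\ge2$, and the reverse inequality holds for $0<s\le2$. This is the Araki–Lieb–Thirring inequality [see Araki (1990)].

### Proof of Lemma 2.1

Put $T=A+B$, $S=G+B$, $\tau=\sigma+1-1/q$ and $\kappa=\sigma/\tau$. In both ranges of $r$ we have $\sigma>1/q$, so $\tau>1$. By (2.3),
$$c^q=\kappa^{q-1}=(q+1)r^q-\lambda<1,\qquad \sigma^{q-1}=q\lambda. \tag{5.2}$$
Substitution shows that, for $1\times1$ matrices,
$$\Psi=0\quad\text{at}\quad (A,G,B)=(1,r,0)\ \text{ and }\ (A,G,B)=(1,1/q,\tau-1). \tag{5.3}$$
All estimates below are chosen to be exact at these two points. We treat $q<2$, $2<q<3$ and $q>3$ separately. The cases $q=2$ and $q=3$ follow by continuity.

#### Part I: $0<q<2$

Let $\beta=q-1$, so that $0<|\beta|<1$. For a function $f(a,g)$ on $(0,\infty)^2$ that is homogeneous of degree $q$, write $\langle f\rangle_{X,Y}=\int f(1,u)\,\mu^q_{X,Y}(\mathrm du)$. Define
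$$(x,y)=(g,\kappa a)\ \text{ if }q>1,\qquad (x,y)=(\kappa a,g)\ \text{ if }q<1 .$$
Note that $\kappa<1$ in the first case and $\kappa>1$ in the second. If $(a,g)$ is shifted by $(b,b)$, then $x-\gamma y$ changes by $\varsigma(\gamma_0-\gamma)b$, where $\varsigma=\min(\kappa,1)$ and $\gamma_0=\max(\kappa,1/\kappa)>1$.

Let $E(a,g)=g^q-c^qa^q$ and $\partial=\partial_a+\partial_g$. By (5.2),
$$\partial E=q\,|x^\beta-y^\beta|\operatorname{sign}(x-y).$$
Define $\ell=E$ on $\{x\ge y\}$, and extend $\ell$ to $\{x<y\}$ so that it is constant in the direction $(1,1)$. Then $\ell$ is continuous and homogeneous of degree $q$, and
$$\ell\le E,\qquad \partial\ell=q\,|x^\beta-y^\beta|\,1\{x>y\}.$$

*Step 1: $\ell(a,g)\ge-\lambda(a^{q+1}/g-a^q)$.* We may take $a=1$. If $x\ge y$, the claim reads $g^q+\lambda/g\ge(q+1)r^q$. This holds because the left side is minimal at $g=r$.

If $x<y$, the half-line from $(1,g)$ in the direction $(1,1)$ meets $\{x=y\}$ at $v\cdot(\tau,\sigma)$, where $v=(1-g)/(1-1/q)>0$. Since $E(\tau,\sigma)=-(q-1)\lambda$, we obtain
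$$\ell(1,g)+\lambda\Big(\frac1g-1\Big)=\frac{\lambda(q-1)v}{qg}\big[1-v^q-qv^{q-1}(1-v)\big].$$
The bracket is nonnegative for $q>1$ by convexity of $v^q$, and nonpositive for $q<1$ by concavity. This proves the claim.

*Step 2: $\langle\ell\rangle_{T,S}\ge\langle\ell\rangle_{A,G}$.* Start from the classical formula
$$x^\beta-y^\beta=\frac{\sin\pi\beta}{\pi}\int_0^\infty v^\beta\Big(\frac1{y+v}-\frac1{x+v}\Big)\mathrm dv .$$
For $x>y$ substitute $\gamma=(x+v)/(y+v)$. This yields
$$\partial\ell=q\int_1^\infty(x-\gamma y)_+^\beta\,\nu(\mathrm d\gamma),\qquad \nu(\mathrm d\gamma)=\frac{|\sin\pi\beta|}{\pi}\,\frac{\mathrm d\gamma}{\gamma(\gamma-1)^\beta}.$$
For $\gamma\neq\gamma_0$ define
$$j_\gamma=\frac{(x-\gamma y)_+^q-(x-\gamma_0y)_+^q}{\varsigma(\gamma_0-\gamma)}\ \ge0 .$$
This function is absolutely continuous in the direction $(1,1)$, with $\partial j_\gamma=q(x-\gamma y)_+^\beta$. For fixed $(a,g)$ it is bounded near $\gamma=1$, is $O(1+|\gamma-\gamma_0|^\beta)$ near $\gamma_0$, and is $O(1/\gamma)$ at infinity. Hence $J=\int j_\gamma\,\nu(\mathrm d\gamma)$ is finite.

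By Tonelli's theorem, $\ell-J$ is constant in the direction $(1,1)$. It is also homogeneous, so for suitable constants $k_\pm$,
$$\ell=\int j_\gamma\,\nu(\mathrm d\gamma)+k_+(g-a)_+^q+k_-(a-g)_+^q .$$
By (H), the value of $\langle\cdot\rangle$ at the positive part of a linear form raised to the power $q$ is the trace of the corresponding matrix expression. Replacing $(A,G)$ by $(T,S)$ leaves the matrices corresponding to $g-a$ and $x-\gamma_0y$ unchanged. It adds $\varsigma(\gamma_0-\gamma)B$ to the matrix corresponding to $x-\gamma y$. By the monotonicity of eigenvalues, $\langle j_\gamma\rangle_{T,S}\ge\langle j_\gamma\rangle_{A,G}$ for $\gamma$ on either side of $\gamma_0$. Integration with respect to $\nu$ proves the claim.

*Step 3: $\langle a^{q+1}/g\rangle_{A,G}\le\operatorname{tr}A^{q+1}G^{-1}$.* By (H),
$$\langle a^{q+1}/g\rangle_{A,G}=(q+1)\int_0^\infty\operatorname{tr}(A-\gamma G)_+^q\,\mathrm d\gamma .$$
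Related integrals for $q=1$ occur in quantum information theory [see Frenkel (2023), and Schmitt (2026) for the connection with (H)]. We bound this one by the Birman–Schwinger counting argument.

Let $n_+$ denote the number of positive eigenvalues. Then $\operatorname{tr}L_+^q=\int_0^\infty qv^{q-1}n_+(L-vI)\,\mathrm dv$ for symmetric $L$. By Sylvester's law of inertia,
$$\int_0^\infty n_+(A-vI-\gamma G)\,\mathrm d\gamma\le\int_0^\infty n_+\big((A-vI)_+-\gamma G\big)\,\mathrm d\gamma=\operatorname{tr}G^{-1}(A-vI)_+ .$$
The claim follows from $\int_0^\infty qv^{q-1}(A-vI)_+\,\mathrm dv=A^{q+1}/(q+1)$.

Combining the three steps, we get
$$\operatorname{tr}S^q-c^q\operatorname{tr}T^q=\langle E\rangle_{T,S}\ge\langle\ell\rangle_{T,S}\ge\langle\ell\rangle_{A,G}\ge-\lambda\big(\operatorname{tr}A^{q+1}G^{-1}-\operatorname{tr}A^q\big),$$
which is (2.4).

#### Part II: elimination of $G$ for $q>2$

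Put $\alpha=(q-1)/2$ and $\eta=1/\alpha$, so that $q/\alpha=2+\eta$. Let
$$y_1=r^\alpha,\qquad y_2=\sigma^\alpha=\sqrt{q\lambda}=qry_1 .$$
For every positive definite $Y$, the inequalities of Young and Hölder give
$$\operatorname{tr}S^q\ge q\operatorname{tr}Y^2S-(q-1)\operatorname{tr}Y^{2+\eta},\qquad q\operatorname{tr}Y^2G+\lambda\operatorname{tr}A^{q+1}G^{-1}\ge2y_2\|YA^{\alpha+1}\|_1 .$$
Consequently,
$$\Psi\ge q\operatorname{tr}Y^2B-(q-1)\operatorname{tr}Y^{2+\eta}+2y_2\|YA^{\alpha+1}\|_1-\lambda\operatorname{tr}A^q-c^q\operatorname{tr}T^q. \tag{5.4}$$
For $A=1$, $T=x$ and $Y=y$, the right side equals
$$F(x,y)=qy^2(x-1)-(q-1)y^{2+\eta}+2y_2y-\lambda-c^qx^q .$$
Using (5.2) and $\tau-\sigma=1-1/q$, one checks that
$$F=F_x=F_y=0\ \text{ at }(\tau,y_2),\qquad F=F_y=0,\ \ F_x=q(y_1^2-c^q)\ \text{ at }(1,y_1). \tag{5.5}$$

#### Part III: $2<q<3$

Here $1<\eta<2$ and $1<r<3/2$. Define $\zeta,\rho$ by $\zeta+\rho=r$ and $\zeta\tau+\rho=\sigma$. Since $\sigma\ge3r^2$,
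$$0<1-\zeta=\frac{r-1/q}{\sigma-1/q}\le\frac{r-1/3}{3r^2-1/3}=\frac1{3r+1}<\frac14 .$$
Thus $3/4<\zeta<1$ and $0<\rho<r-3/4$. It follows that
$$c^qr^{2-q}\rho=r^2(q+1-qr)\rho\le r^2(3-2r)(r-\tfrac34)\le\tfrac9{16}<\zeta^2. \tag{5.6}$$
For the bound $9/16$, use $r^2(3-2r)\le1$ if $r\le21/16$, and $r^2(3-2r)\le3/4$ otherwise.

Let $R=\zeta T+\rho A=rA+\zeta B\ge rA$ and choose $Y=R^\alpha$ in (5.4). Define
$$W=(A^{\alpha+1}R^{q-1}A^{\alpha+1})^{1/2},\qquad Q=A^{-q/2}WA^{-q/2}.$$
By (F) with $k=q+1$, $n=q-1$ and $l=2$, we have $Q\ge y_1I$. Moreover,
$$\operatorname{tr}A^qQ=\|R^\alpha A^{\alpha+1}\|_1,\qquad\operatorname{tr}A^qQ^2=\operatorname{tr}W^2A^{-q}=\operatorname{tr}AR^{q-1}.$$

We claim that $\operatorname{tr}A^{q-1}R\le\operatorname{tr}A^qQ^\eta$. Define $s>2$ by $1/s=\alpha-1/2$, so that $1/\eta=1/2+1/s$ and $2\alpha^2=\alpha+1+q(\alpha-1)$. We use in turn (ALT), the polar decomposition of $R^\alpha A^{\alpha+1}$, Hölder's inequality, and (ALT) again:
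$$\begin{aligned}
(\operatorname{tr}A^{q-1}R)^{1/\eta}&\le\|R^\alpha A^{2\alpha^2}\|_\eta=\|WA^{q(\alpha-1)}\|_\eta=\|A^{q/2}QA^{q/s}\|_\eta\\
&\le\|A^{q/2}Q^{\eta/2}\|_2\,\|Q^{\eta/s}A^{q/s}\|_s\le(\operatorname{tr}A^qQ^\eta)^{1/\eta}.
\end{aligned}$$
This proves the claim. The second line is a known type of comparison between quantum Rényi divergences [see Hiai (2018)].

Let $P(y)=e_0+e_1y+e_2y^2$ interpolate $y^\eta$ at $y_1$, and to first order at $y_2$. The third derivative of $y^\eta$ is negative, so $y^\eta\le P(y)$ for $y\ge y_1$. The function $P(y)-y^\eta$ has three positive zeros, counted with multiplicity. Descartes' rule of signs therefore gives $e_1,e_2>0$. Since $Q\ge y_1I$,
$$\operatorname{tr}A^{q-1}R\le\operatorname{tr}A^qP(Q)=e_0\operatorname{tr}A^q+e_1\|R^\alpha A^{\alpha+1}\|_1+e_2\operatorname{tr}AR^{q-1}.$$

The measure $\mu=\mu^q_{A,R}$ is concentrated on $[r,\infty)$. By (5.1) the last inequality states that
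$$\|R^\alpha A^{\alpha+1}\|_1\ge\int\varphi\,\mathrm d\mu,\qquad\varphi(z)=(z-e_0-e_2z^{q-1})/e_1 .$$
The other terms in (5.4) are given exactly by (H) and (5.1), because $B=(R-rA)/\zeta$ and $T=(R-\rho A)/\zeta$. Hence $\Psi\ge\int H\,\mathrm d\mu$, where
$$H(z)=F\Big(\frac{z-\rho}\zeta,z^\alpha\Big)+2y_2\big(\varphi(z)-z^\alpha\big).$$

It remains to show that $H\ge0$ on $[r,\infty)$. By (5.5) and the choice of $P$, we have $H(r)=H(\sigma)=H'(\sigma)=0$. The terms in $z^\alpha$ cancel, and differentiation gives
$$\frac{z^2}{(q-1)(q-2)}\,\frac{\mathrm d}{\mathrm dz}\big(z^{2-q}H''(z)\big)=\frac{qr}\zeta+\frac{2y_2e_2}{e_1}-\frac{qc^q\rho}{\zeta^q}\Big(1-\frac\rho z\Big)^{q-3}.$$
For $z\ge r$ we have $(1-\rho/z)^{q-3}\le(\zeta/r)^{q-3}$, so the right side is positive by (5.6).

By Rolle's theorem $H''$ vanishes at some $z_0\in(r,\sigma)$. Thus $H$ is concave on $[r,z_0]$ and convex on $[z_0,\infty)$. On the second interval $H\ge0$, because of the double zero at $\sigma$. On the first interval $H\ge0$, because it is nonnegative at both end points. Hence $\Psi\ge0$.

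#### Part IV: $q>3$

Here $0<\eta<1$. Put $X_0=A^\alpha$, $X_1=T^\alpha$, $u_2=\tau^\alpha$ and $\chi=c^{q/2}=y_2/u_2$. Note that $\chi<1<y_1$. Define
$$\zeta=\frac{y_2-y_1}{u_2-1},\qquad\rho=\frac{u_2(y_1-\chi)}{u_2-1},\qquad\delta=\frac{y_1^2-\chi^2}{(u_2-1)^2}.$$
These numbers are positive, and $\zeta+\rho=y_1$, $\zeta u_2+\rho=y_2$.

Choose $Y=\zeta X_1+\rho X_0$ in (5.4). Bound the trace norm from below by the trace, and subtract the nonnegative term $q\delta\operatorname{tr}B(X_1-u_2X_0)^2$. Since $B=X_1^\eta-X_0^\eta$, we obtain
$$\begin{aligned}
\Psi\ge{}& q\operatorname{tr}(X_1^\eta-X_0^\eta)\big[Y^2-\delta(X_1-u_2X_0)^2\big]-(q-1)\operatorname{tr}Y^{2+\eta}\\
&+2y_2\operatorname{tr}YX_0^{1+\eta}-\lambda\operatorname{tr}X_0^{2+\eta}-c^q\operatorname{tr}X_1^{2+\eta}.
\end{aligned}$$
By cyclicity of the trace, the right side equals
$$\sum_kh_k\operatorname{tr}X_0^{2+\eta-k}X_1^k-(q-1)\operatorname{tr}Y^{2+\eta},\qquad k\in\{0,\eta,1,1+\eta,2,2+\eta\},$$
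where the coefficients $h_k$ are those of the scalar function
$$H(u)=F(u^\eta,\zeta u+\rho)-q\delta(u^\eta-1)(u-u_2)^2=\sum_kh_ku^k-(q-1)(\zeta u+\rho)^{2+\eta}.$$
Only two signs are needed:
$$h_\eta=q(\rho^2-\delta u_2^2)=-\frac{2q\,u_2^2\,\chi(y_1-\chi)}{(u_2-1)^2}<0,\qquad h_2=-q\,\frac{(y_2-y_1)^2-y_1^2+\chi^2}{(u_2-1)^2}<0 .$$
The second inequality holds because $y_2=qry_1>2y_1$.

Let $s=2+\eta$ and $\mu=\mu^{s}_{X_0,X_1}$. By (H) and (5.1), all terms except those with $k=\eta$ and $k=2$ equal the corresponding $\mu$-integrals. For $k=2$, work in an eigenbasis of $X_0$ with eigenvalues $x_i$. Then
$$\begin{aligned}
\int u^2\,\mathrm d\mu&=\frac1{s(s-1)}\frac{\mathrm d^2}{\mathrm d\varepsilon^2}\operatorname{tr}(X_0+\varepsilon X_1)^s\Big|_{\varepsilon=0}=\sum_{i,j}(X_1)_{ij}^2\int_0^1\big(vx_i+(1-v)x_j\big)^\eta\mathrm dv\\
&\ge\sum_{i,j}(X_1)_{ij}^2\,\frac{x_i^\eta+x_j^\eta}2=\operatorname{tr}X_0^\eta X_1^2,
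\end{aligned}$$
by concavity of $x^\eta$. Interchanging the roles of $X_0$ and $X_1$ gives $\int u^\eta\,\mathrm d\mu\ge\operatorname{tr}X_0^2X_1^\eta$. Since $h_\eta,h_2<0$, we conclude that $\Psi\ge\int H\,\mathrm d\mu$.

It remains to show that $H\ge0$ on $(0,\infty)$. By (5.5) and the choice of $\delta$, the function $H$ has double zeros at $1$ and $u_2$. Up to an affine function, $u^{1-\eta}H''(u)$ equals
$$h_\eta\,\eta(\eta-1)\,u^{-1}+2h_2\,u^{1-\eta}-(q-1)s(s-1)\zeta^2\,u^{1-\eta}(\zeta u+\rho)^\eta .$$
Each of the three terms is convex, and the first is strictly convex. By Rolle's theorem $H''$ has two zeros $z_0<z_1$ in $(1,u_2)$. Hence $H$ is convex on $(0,z_0]$ and on $[z_1,\infty)$, and concave in between. The double zeros give $H\ge0$ on the two outer intervals, and concavity then gives $H\ge0$ on $[z_0,z_1]$. Thus $\Psi\ge0$. $\square$

### Proof of Theorem 2.1

Put $A=V_1(\tilde\xi_p^*)/(1-\omega)$, $G=V_1(\tilde\xi)/(1-\omega)$ and $B=V_2/\omega$. We have to compare $A+B$ with $G+B$.

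If $p=-1$, the assertion follows from $\operatorname{tr}A\le\operatorname{tr}G$. If $p=-\infty$, then
$$\lambda_{\max}(A+B)\le\lambda_{\max}(G)+\lambda_{\max}(B)\le2\lambda_{\max}(G+B).$$

Now let $p>-\infty$. The inverse of $V_1(\tilde\xi)$ on $\mathcal R_1$ is the information matrix for a system of $t_1$ linearly independent combinations of $\theta_1$. It is therefore a concave function of $\tilde\xi$ in the Loewner ordering [see Pukelsheim (2006), Chapter 3]. By optimality of $\tilde\xi_p^*$, the matrix mean of order $p$ of $(1-\varepsilon)A^{-1}+\varepsilon G^{-1}$, $\varepsilon\in[0,1]$, is maximal at $\varepsilon=0$. Differentiation gives
$$\operatorname{tr}A^{q+1}G^{-1}\le\operatorname{tr}A^q, \tag{5.7}$$
where powers and traces are taken on $\mathcal R_1$.

Let $q>0$, $q\ne1$, and let $\Pi^\perp$ be the orthogonal projection onto $\mathcal R_1^\perp$. Apply Lemma 2.1 to $A+\varepsilon\Pi^\perp$, $G+\varepsilon\Pi^\perp$ and $B$. The last term in (2.4) does not depend on $\varepsilon$ and is nonpositive by (5.7). Letting $\varepsilon\to0$ gives $c_p^q\operatorname{tr}(A+B)^q\le\operatorname{tr}(G+B)^q$, as required.

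The case $p=0$ follows from Theorem 3.1. The efficiency bound holds because $\phi_p(\xi_p^*)\ge\phi_p(\tilde\xi_p^*,\omega)$ for all $\omega$. $\square$

### A family of models

The remaining proofs use the following construction. Fix $K$ and $p>-\infty$. Let $v_1,\dots,v_{t_1}$ be a basis of $\mathcal R_1$, let $A=\sum v_iv_i^T$, and let $B\ge0$ have range $\mathcal R_2$. With powers of $A$ taken on $\mathcal R_1$, define
$$w_i=\frac{v_i^TA^{q-1}v_i}{\operatorname{tr}A^q},\qquad\omega=\frac{\operatorname{tr}B(A+B)^{q-1}}{\operatorname{tr}(A+B)^q}\in(0,1).$$
There are linearly independent vectors $f_i$ with $K_1=\sum_i\sqrt{(1-\omega)w_i}\,f_iv_i^T$. Let $\mathcal D$ consist of $t_1$ doses, and let the response at the $i$th dose be normal with mean $f_i^T\theta_1$ and variance $1$.

Choose $I_2>0$ such that $V_2=\omega B$. Any positive definite $I_2$ arises by a linear reparametrization of a multinomial family, or of a normal location family if $s_2=1$.

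Write the weights of $\tilde\xi$ as $w_iz_i$, where $z_i>0$ and $\sum w_iz_i=1$. For the control weight $\omega$ we then have
$$\Sigma=\sum_i z_i^{-1}v_iv_i^T+B. \tag{5.8}$$
By the choice of $w_i$, the point $z=(1,\dots,1)$ is stationary for $\tilde\phi_p$. By the choice of $\omega$, equation (2.2) holds. By concavity, $z=(1,\dots,1)$ and $\omega$ define a two-step design, and its covariance matrix is $A+B$.

For $p=-\infty$ we take the $v_i$ orthonormal and the weights $w_i>0$ arbitrary, with sum $1$. We require that the largest eigenvalue of $A+B$ is simple, with an eigenvector $e$ such that $Ae\ne0\ne Be$, and we put $\omega=e^TBe/e^T(A+B)e$. The same conclusions then hold.

### Proof of Theorem 2.2

(a) Take $K_1$ equal to the $2\times2$ identity and $K_2=(0,1)$. Let $v_1,v_2$ be multiples of the unit vectors, so that $A=\operatorname{diag}(a_1,a_2)$, and let $B=\operatorname{diag}(0,ba_2)$ with $b>0$.

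Extend the model to the interval between the two doses by linear interpolation of $f_1$ and $f_2$. Since $f\mapsto ff^T$ is convex in the Loewner ordering, every design is dominated by a design on the two end points. The two-step design above thus remains a two-step design. With $\theta_2$ a suitable negative multiple of the control mean, $K^T\theta$ has the form stated in the theorem.

For $p\notin\{0,-\infty\}$, any positive weights $w_1+w_2=1$ can be obtained by the choice of $a_1,a_2$. By (5.8),
$$\operatorname{eff}_p(\xi_p^*)\le\left(\frac{w_1z_1^{-q}+w_2(z_2^{-1}+b)^q}{w_1+w_2(1+b)^q}\right)^{1/q}\qquad\text{whenever }w_1z_1+w_2z_2=1. \tag{5.9}$$

The case $q=1$ is covered by Theorem 2.1. For $q>0$, $q\neq1$, take $z_1=1/r$, $z_2=q$ and $b=\tau-1$. The numbers $z_1,z_2$ lie on opposite sides of $1$, so suitable weights exist. Adding the two identities (5.3) with weights $w_1,w_2$ shows that the right side of (5.9) equals $c_p$. Equality in (5.9) then follows from Theorem 2.1.

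For $p\in(0,1)$ take $z_2=1/2$ and let $b\to\infty$. The right side of (5.9) tends to $1/z_1\le2w_1$, which can be made arbitrarily small.

For $p=-\infty$ take $a_1=a_2=b=1$ and $z_2=w_2^{-1/2}$. The efficiency is at most $\frac12\max(z_1^{-1},1+z_2^{-1})$, which tends to $1/2$ as $w_2\to0$.

(b) We may assume $p\neq-1$. Take $K_1$ equal to the $n\times n$ identity, the unit vectors as $v_i$, and $w_i=1/n$. For an index set $J$, let $B=b\sum_{i\in J}v_iv_i^T$, and let $K_2$ have the rows $v_i^T$, $i\in J$. The model for the new drug depends on $J$ only through $|J|$, which we fix.

Given a design $z$, let $J$ index the $|J|$ smallest $z_i$ if $q>1$, and the $|J|$ largest if $0\le q<1$. For any control weight, $\Sigma$ is a multiple of $\operatorname{diag}(z_i^{-1}+b'1\{i\in J\})$. The multiple and $b'>0$ do not depend on $z$.

For finite $q$, the function $z\mapsto(z^{-1}+b')^q/q$, read as a logarithm if $q=0$, is convex with slope $-(1+b')^{q-1}$ at $z=1$. Since $\sum_i(z_i-1)=0$, the sum of these functions over the diagonal entries exceeds its value for the uniform design by at least
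$$\big(1-(1+b')^{q-1}\big)\sum_{i\in J}(z_i-1)\ \ge\ 0 .$$
So $z$ is no better than the uniform design, for any control weight. For $q=\infty$ the same holds with $|J|=1$, because $\min_iz_i\le1$.

The two-step design is uniform, and it satisfies the bounds of part (a) with $w_2=|J|/n$. For $p<0$ these bounds come arbitrarily close to $c_p$ for large $n$. For $p=0$, the limiting form of (5.9) tends to $w_1^{w_1}$ if first $b\to\infty$ and then $z_2\to0$. It remains to take $w_1$ close to $1/e$. $\square$

### Proof of Theorem 3.1

Use the notation from the proof of Theorem 2.1. The ratio $\det(A+B)/\det(G+B)$ and inequality (5.7) with $q=0$ are invariant under congruence. We may therefore assume that
$$A=\operatorname{diag}(I_{t_1},0),\qquad B=\operatorname{diag}(b_1,\dots,b_t),\qquad G=\operatorname{diag}(Z^{-1},0),\qquad\operatorname{tr}Z\le t_1 .$$
Here $b_i>0$ for $i>t_1$, and exactly $m$ of $b_1,\dots,b_{t_1}$ are positive.

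Let $z_i=Z_{ii}$, let $e_i$ be the $i$th unit vector, and put $N=Z^{-1}+\operatorname{diag}(b_1,\dots,b_{t_1})$. By the Cauchy–Schwarz inequality, $N\ge(z_i^{-1}+b_i)e_ie_i^T$. Hence $(N^{-1})_{ii}\le(z_i^{-1}+b_i)^{-1}$, and Hadamard's inequality gives
$$\frac{\det(A+B)}{\det(G+B)}\le\prod_{i=1}^{t_1}\frac{1+b_i}{z_i^{-1}+b_i}.$$
The $i$th factor is at most $z_i$, unless $b_i>0$ and $z_i<1$, in which case it is at most $1$. Let $j\le m$ be the number of these exceptional indices. By the inequality of the arithmetic and geometric means, the product is at most $(t_1/(t_1-j))^{t_1-j}$. This proves the lower bound.

For sharpness, fix $j\le m$ with $j<t_1$. Choose a basis $v_1,\dots,v_t$ of $\mathbb R^t$ such that $v_1,\dots,v_{t_1}$ span $\mathcal R_1$ and $v_1,\dots,v_m,v_{t_1+1},\dots,v_t$ span $\mathcal R_2$. Then $w_i=1/t_1$. Let $B=\sum b_iv_iv_i^T$, where
$$b_i=\varepsilon^{-2}\ \ (i\le j),\qquad b_i=\varepsilon\ \ (j<i\le m),\qquad b_i=0\ \ (m<i\le t_1),\qquad b_i=1\ \ (i>t_1).$$
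Take $z_i=\varepsilon$ for $i\le j$ and $z_i=(t_1-j\varepsilon)/(t_1-j)$ otherwise. By (5.8),
$$\operatorname{eff}_0(\xi_0^*)\le\prod_{i=1}^{t_1}\Big(\frac{z_i^{-1}+b_i}{1+b_i}\Big)^{1/t}\ \longrightarrow\ \Big(1-\frac j{t_1}\Big)^{(t_1-j)/t}\qquad(\varepsilon\to0).\qquad\square$$

### Proof of Theorem 2.3

*Sufficiency.* Under (i) we have $c_p=1$. Under (ii) all matrices $V_1(\tilde\xi)$ are proportional, so $V_1(\tilde\xi_p^*)$ is the smallest of them in the Loewner ordering. Under (iii) we have $\mathcal R_1\perp\mathcal R_2$. The spectrum of $\Sigma$ then consists of the positive eigenvalues of the two terms in (2.1), so for fixed $\omega$ the criterion $\phi_p$ is a nondecreasing function of $\tilde\phi_p$. Under (iv) we have $c_0(K)=1$.

*Necessity.* Suppose that none of (i)–(iv) holds. If $p=0$, then $t_1\ge2$ and $m\ge1$, so $c_0(K)<1$ and Theorem 3.1 applies.

Let $p\notin\{0,-\infty\}$ and put $\beta=q-1\ne0$. Assume that the two-step design is optimal in all models of the form (5.8). Stationarity in $z$ gives
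$$v_i^T(A+B)^\beta v_i=\gamma\,v_i^TA^\beta v_i,\qquad\gamma=\operatorname{tr}A(A+B)^\beta/\operatorname{tr}A^q .$$
For given $A$, every nonzero vector of $\mathcal R_1$ is a multiple of $v_1$ in some decomposition $A=\sum v_iv_i^T$. In block notation for $\mathcal R_1\oplus\mathcal R_1^\perp$, it follows that $[(A+B)^\beta]_{11}$ is a multiple of $A^\beta$. This holds for all $A>0$ on $\mathcal R_1$ and all $B\ge0$ with range $\mathcal R_2$.

Fix such a $B$. Then $B_{11}\neq0$ because (iii) fails, and $B_{22}>0$ because $\mathcal R_1+\mathcal R_2=\mathbb R^t$. As $\varepsilon\to0$, the small eigenvalues of $A+\varepsilon B$ are those of $\varepsilon B_{22}$ up to $O(\varepsilon^2)$. Their spectral subspace is the graph of $-\varepsilon A^{-1}B_{12}+O(\varepsilon^2)$ over $\mathcal R_1^\perp$. The other spectral part is analytic in $\varepsilon$. Therefore
$$[(A+\varepsilon B)^\beta]_{11}=A^\beta+\varepsilon\big(\Gamma[B_{11}]+o(1)\big)+\varepsilon^{q+1}\big(A^{-1}B_{12}B_{22}^\beta B_{21}A^{-1}+o(1)\big),$$
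where the last term is absent if $B_{12}=0$ or $t_1=t$. Here $\Gamma$ is the derivative of $X\mapsto X^\beta$ at $A$. It is invertible and satisfies $\Gamma[A]=\beta A^\beta$.

If $q>0$ or the last term is absent, the leading correction forces $B_{11}$ to be a multiple of $A$. Otherwise it forces the nonzero matrix $B_{12}B_{22}^\beta B_{21}$ to be a multiple of $A^{q+1}$. Since $t_1\ge2$, neither can hold for all $A$.

Finally let $p=-\infty$, so that $A$ is the orthogonal projection onto $\mathcal R_1$. Choose $b\in\mathcal R_2$ with $Ab\ne0$. The largest eigenvalue $\Lambda$ of $A+bb^T$ exceeds $1$ and is simple. Its eigenvector $e=(\Lambda I-A)^{-1}b$ satisfies $Ae\ne0$ and $b^Te\ne0$. These properties persist for matrices $B\ge0$ with range $\mathcal R_2$ that are close to $bb^T$. Stationarity of $\lambda_{\max}(\Sigma)$ in $z$ requires $w_i$ to be proportional to $(v_i^Te)^2$. The weights $w_i$ are arbitrary and $t_1\ge2$, so this fails for a suitable choice. $\square$
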